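# The Worst-Case Convergence Rate of Structured Policy Iteration for Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured Policy Iteration (S-PI) is a proximal gradient method for the linear quadratic regulator (LQR) with a lasso, nuclear-norm or proximity regularizer. Park et al. (2020) stated that it converges linearly, and asked whether the stationary point is unique. We show that both properties fail, and determine by how much. Consider $n$ states, at most $n$ inputs, and positive definite cost and covariance matrices. With exact gradients and backtracking, S-PI always converges, and its distance to the limit after $N$ steps is $O(N^{-1/p})$ with $p=2^{O(n^2)}$. For each regularizer, we construct instances on which this distance is $\Omega(N^{-1/p})$ with $p=2^{\Omega(n^2)}$, from an open set of initial policies. The largest possible number of strict local minimizers is also $2^{\Theta(n^2)}$. Our instances are controllable and open-loop stable, with conditioning bounded by an absolute constant. They come from an exact local embedding of polynomial matrix equations into regularized LQR.

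## 1 Introduction

The LQR cost is not convex in the feedback gain. Nevertheless, under standard definiteness assumptions it has one stationary point, which gradient descent finds at a linear rate (Fazel et al., 2018). Sparse or low-rank gains are usually sought by adding a convex regularizer, so it is natural to ask how much of this theory survives.

Park et al. (2020) introduced S-PI for the regularized problem. Their Theorem 1 and Corollary 1 state that $O(\kappa\log(1/\epsilon))$ iterations bring it within $\epsilon$ of a stationary point, where $\kappa$ is a condition number. Their appendix leaves open whether that point is unique.

The linear rate rests on a strong convexity lemma that does not hold (Appendix A). We show that the true worst-case iteration count is $(1/\epsilon)^{2^{\Theta(n^2)}}$. Good conditioning does not improve this order.

**Summary of contributions.** Each result holds for all three regularizers, with positive definite cost and covariance matrices.

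- We embed any solvable system of polynomial matrix equations, on a bounded ball, into a well-conditioned regularized LQR problem of proportional dimension (Section 2.2).
- We prove upper and lower bounds on the asymptotic rate of known-model S-PI. With at most $n$ inputs, they match up to the constant in $2^{\Theta(n^2)}$. The lower bound holds from an open set of initial policies. If the limit must be an isolated stationary point, we still obtain $2^{n^{2-o(1)}}$ (Section 2.3).
- We show that the maximum number of strict local minimizers, with at most $n$ inputs, is $2^{\Theta(n^2)}$ (Section 3).

### 1.1 Preliminary and background

**Notations.** We write $|\cdot|$ for the Euclidean (Frobenius) norm of a vector, a matrix or a tuple of matrices. The operator, entrywise $\ell_1$ and nuclear norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_*$. In bounds on dimensions, sizes, counts and exponents, $O,\Omega,\Theta$ hide absolute constants. Other constants, including $c,C>0$, may depend on the instance and the stepsize range unless stated otherwise.

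**Background on LQR.** Let $x_{t+1}=Ax_t+Bu_t$ and $u_t=Kx_t$, with $K\in\mathbf R^{m\times n}$ and $\Sigma_0=\mathbf E x_0x_0^T$. The policy $K$ is *stable* if $M=A+BK$ has spectral radius below one. Its cost is
$$f(K)=\mathbf E\sum_{t\ge0}(x_t^TQx_t+u_t^TRu_t).$$
Let $P(K)$ and $\Sigma(K)$ solve
$$P=M^TPM+Q+K^TRK,\qquad \Sigma=M\Sigma M^T+\Sigma_0 .$$
Then $f=\mathrm{Tr}((Q+K^TRK)\Sigma)$ and $\nabla f=2(RK+B^TPM)\Sigma$. When $Q,R,\Sigma_0\succ0$, the function $f$ is analytic on the stable policies and has compact sublevel sets.

**Cited results.** We use three published theorems.

1. (D'Acunto and Kurdyka, 2005.) Let $\mathcal L$ be a real polynomial of degree at most four in $k$ variables, with a critical point $\bar w$, and let $p>4\cdot9^{k-1}$. Then $|\nabla\mathcal L(w)|\ge c|\mathcal L(w)-\mathcal L(\bar w)|^{1-1/p}$ near $\bar w$.
2. (Milnor, 1964.) A subset of $\mathbf R^k$ defined by polynomial equations of degree at most four has at most $4\cdot7^{k-1}$ connected components.
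3. (Behrend, 1946.) The group $\mathbf Z/q\mathbf Z$ has a subset of size $q^{1-o(1)}$ in which $j'+j''=2j$ implies $j'=j''=j$.

### 1.2 Related work

**LQR with structured policy.** Lin et al. (2013) developed sparsity penalties for feedback gains. The closest lower bound we know is due to Feng and Lavaei (2020) and Ding et al. (2019). They obtain $2^{\Omega(n)}$ local minima in continuous-time decentralized control, including when the sparsity constraint is replaced by a sufficiently large penalty. Their minima come from a disconnected feasible set. We obtain the optimal order $2^{\Theta(n^2)}$ in discrete time, with standard regularizers of bounded weight.

**Convergence rates.** Our upper bound follows the Łojasiewicz analysis of Attouch and Bolte (2009). Applying the D'Acunto–Kurdyka bound to an auxiliary polynomial is also a known technique (Li et al., 2015). Chains of powers are the classical source of large Łojasiewicz exponents (see Kollár, 1999). Our task is to realize such a chain exactly in LQR, with $\Omega(n^2)$ links and only $n$ states.

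**Encoding polynomial equations.** Universality constructions go back to Mnëv (1988), and Liu (2026) encodes real polynomial feasibility in static output-feedback stabilization. In our setting the controller sees the whole state. To extract many scalar products from one matrix product, we use the quadratic weights of Strassen (1987) and the progression-free construction of Ruzsa and Szemerédi (1978).

## 2 The Worst Case of Structured Policy Iteration

### 2.1 Problem statement: regularized LQR

An *instance* consists of $A,B$, matrices $Q,R,\Sigma_0\succ0$, a weight $\lambda>0$, and one of the regularizers
$$r(K)=\|K\|_1,\qquad r(K)=\|K\|_*,\qquad r(K)=|K-K^{\rm ref}|^2 .$$
The objective is $F=f+\lambda r$. A stable $K$ is *stationary* if $0\in\partial F(K):=\nabla f(K)+\lambda\partial r(K)$.

One step of S-PI with stepsize $\eta$ is
$$K^+=\arg\min_{K'}\ \langle\nabla f(K),K'\rangle+\frac{|K'-K|^2}{2\eta}+\lambda r(K').$$
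The linesearch accepts it if $K^+$ is stable and
$$f(K^+)\le f(K)+\langle\nabla f(K),K^+-K\rangle+\frac{|K^+-K|^2}{2\eta}.$$

A *run* is a sequence $K^0,K^1,\dots$ of accepted steps from a stable $K^0$, with stepsizes in some interval $[\eta_-,\eta_+]\subset(0,\infty)$. On a sublevel set, compactness shows that all sufficiently small stepsizes are accepted. Hence backtracking from any fixed initial stepsize gives a run, with $\eta_-$ uniform over the sublevel set. Small fixed stepsizes also give runs.

An instance is *well-conditioned* if:

- $m\le n$, the pair $(A,B)$ is controllable, and $A$ is nilpotent;
- $\lambda$ and the operator norms of $A,B,Q^{\pm1},R^{\pm1},\Sigma_0^{\pm1},K^{\rm ref}$ are at most $\kappa_0$.

Here $\kappa_0$ is an absolute constant fixed in Appendix B.

### 2.2 Embedding matrix equations

A *matrix system* is a finite list of equations $e(Z)=0$ in a tuple $Z$ of real matrix unknowns. Each $e$ is an expression tree whose leaves are unknowns or constant matrices and whose inner nodes are binary sums or matrix products. Scalars are $1\times1$ matrices.

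The *size* of the system is the total number of rows and columns over all nodes. Its *residual* $\rho(Z)$ is the Euclidean norm of the tuple of all $e(Z)$. A system of size $\nu$ can have $\Omega(\nu^2)$ scalar unknowns.

**Proposition 1.** *Fix a regularizer, a matrix system of size $\nu$, and a bounded open ball $\mathbb B$ containing a solution. There are a well-conditioned instance with $n=O(\nu)$, an open set $\mathcal O$ of stable policies, a bi-Lipschitz embedding $\iota:\mathbb B\to\mathcal O$, and a number $F^\star$ as follows. On $\mathcal O$ we have $F-F^\star=\varphi+\psi$, where $\varphi$ is smooth and $\psi\ge0$ is convex. Moreover:*

- **(E1)** *$F(\iota Z)-F^\star\le C\rho(Z)^2$ for all $Z\in\mathbb B$.*
- **(E2)** *For every $K\in\mathcal O$ there is $Z\in\mathbb B$ with $\varphi(K)\ge c\,(\rho(Z)^2+|K-\iota Z|^2)$.*

In particular, solutions in $\mathbb B$ become local minimizers of $F$, and isolated solutions become strict local minimizers.

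### 2.3 Convergence analysis of S-PI

We begin with the upper bound.

**Lemma 1.** *There is $\bar p=2^{O(n(n+m))}$, with $\bar p>2$, such that for every instance and every stable $\bar K$,*
$$\mathrm{dist}(0,\partial F(K))\ge c\,|F(K)-F(\bar K)|^{1-1/\bar p}\quad\text{for $K$ near $\bar K$.}$$

Thus stationary points near $\bar K$ have value $F(\bar K)$. Every strict local minimizer is therefore an isolated stationary point.

**Theorem 1.** *Every run converges to a stationary point $K^\star$, and $|K^N-K^\star|\le CN^{-1/\bar p}$ for $N\ge1$. The constant $C$ depends on the run.*

For the lower bound we need curves of near-solutions that trap the iterates.

**Definition.** Consider a matrix system with a distinguished scalar unknown $s$. A *valley of order $p\ge1$* is a continuous curve $Z(s)$, defined for small $s\ge0$, whose $s$-coordinate equals $s$. It must be $C^1$ for $s>0$ and satisfy the following for some integer $a\ge1$ and all small $s>0$.

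- **(V1)** $\rho(Z(s))\le s^{10a}$. Also, on bounded sets, every $Z$ with $s$-coordinate $s'$ has $\rho(Z)\ge c|s'|^{10a}$.
- **(V2)** If $Z$ has $s$-coordinate $s$ and $|Z-Z(s)|\le s^a$, then $\rho(Z)\ge s^a|Z-Z(s)|$.
- **(V3)** $|Z'(s)|\le s^{-a}$ and $|Z(s)-Z(0)|\ge cs^{1/p}$.

**Lemma 2.** *(a) For each $h\ge2$, some system of size $O(h)$ has a valley of order $2^{h^2}$.*

*(b) As $q\to\infty$, some system of size $O(q\log q)$ has a unique solution and a valley of order $2^{q^{2-o(1)}}$.*

**Proposition 2.** *Embed a system with a valley of order $p$ by Proposition 1, using a ball centered at $Z(0)$. Put $K^\star=\iota Z(0)$ and fix a stepsize range. There is an open set of initial policies, with $K^\star$ in its closure, from which every run converges to $K^\star$ and satisfies*
$$|K^N-K^\star|\ge cN^{-1/p}\qquad(N\ge1).\tag{1}$$
*Here $c>0$ depends on $K^0$.*

Combining Lemma 2 with the two propositions gives our main result.

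**Theorem 2.** *For each regularizer and every sufficiently large $n$, there is a well-conditioned instance with at most $n$ states and a local minimizer $K^\star$ with the following property. For every stepsize range, there is a nonempty open set of initial policies from which every run converges to $K^\star$ and satisfies (1) with*
$$p=2^{\Omega(n^2)}.$$
*There is also such an instance with $p=2^{n^{2-o(1)}}$ in which $K^\star$ is a strict local minimizer.*

**Corollary 1.** *Consider instances with at most $n$ states and at most $n$ inputs. Let $N(\epsilon)$ be the number of steps a run needs to come within $\epsilon$ of its limit. The supremum over instances and runs of*
$$\limsup_{\epsilon\to0}\frac{\log(1+N(\epsilon))}{\log(1/\epsilon)}$$
*is $2^{\Theta(n^2)}$. This remains true for each regularizer separately, and for well-conditioned instances only.*

In the second family of Theorem 2, $K^\star$ is an isolated stationary point. For large $N$, (1) then also bounds the distance to the entire stationary set.

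## 3 The Number of Stationary Points

A single quadratic matrix equation suffices for the lower bound.

**Lemma 3.** *For every $h\ge1$ there are real $(2h+1)\times(2h+1)$ matrices $D_1,D_2,D_3$ such that*
$$X^2+D_1XD_1+D_2XD_2=D_3$$
*has at least $2^{h^2+h+1}$ isolated real solutions.*

**Theorem 3.** *The stationary set of every instance has at most $2^{O(n(n+m))}$ connected components. For each regularizer and every sufficiently large $n$, some well-conditioned instance with at most $n$ states has $2^{\Omega(n^2)}$ strict local minimizers.*

## 4 Conclusion and Discussion

A standard convex regularizer of bounded weight can replace the single stationary point of LQR by $2^{\Theta(n^2)}$ strict local minimizers. It can also replace linear convergence by a power law with exponent $2^{-\Theta(n^2)}$. A linear convergence theorem for S-PI therefore needs further hypotheses.

These are worst-case results for real data, with a number of inputs proportional to $n$ and an unoptimized constant $\kappa_0$. The rates are asymptotic in $N$. We do not show that the Riccati initialization lies in the slow open set, or that our minimizers are global. For isolated limits, a gap remains between $n^{2-o(1)}$ and $n^2$.

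## References

- H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.* 116, 2009.
- F. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS* 32, 1946.
- D. D'Acunto and K. Kurdyka. Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials. *Ann. Polon. Math.* 87, 2005.
- Y. Ding, H. Feng and J. Lavaei. Aggressive local search for constrained optimal control problems with many local minima. arXiv:1903.08634, 2019.
- M. Fazel, R. Ge, S. Kakade and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018.
- H. Feng and J. Lavaei. Connectivity properties of the set of stabilizing static decentralized controllers. *SIAM J. Control Optim.* 58, 2020.
- J. Kollár. An effective Łojasiewicz inequality for real polynomials. *Period. Math. Hungar.* 38, 1999.
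- G. Li, B. Mordukhovich and T. S. Phạm. New fractional error bounds for polynomial systems with applications to Hölderian stability in optimization and spectral theory of tensors. *Math. Program.* 153, 2015.
- F. Lin, M. Fardad and M. Jovanović. Design of optimal sparse feedback gains via the alternating direction method of multipliers. *IEEE Trans. Automat. Control* 58, 2013.
- Z. Liu. Computational complexity of static output feedback stabilization. arXiv:2610.00390, 2026.
- J. Milnor. On the Betti numbers of real varieties. *Proc. AMS* 15, 1964.
- N. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Math.* 1346, 1988.
- Y. Park, R. Rossi, Z. Wen, G. Wu and H. Zhao. Structured policy iteration for linear quadratic regulator. *ICML*, 2020. arXiv:2007.06202.
- I. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai* 18, 1978.
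- V. Strassen. Relative bilinear complexity and matrix multiplication. *J. Reine Angew. Math.* 375/376, 1987.

## A Discussion on Non-convexity

For $\Delta=K'-K$, the cost difference identity of Fazel et al. (2018) reads
$$f(K')-f(K)=2\langle\Delta,(RK+B^TPM)\Sigma(K')\rangle+\langle\Delta,(R+B^TPB)\Delta\Sigma(K')\rangle .$$
The proof of Lemma 2 in Park et al. (2020) uses $\Sigma(K)$ in the first term. The omitted difference is of second order and can be negative.

Our construction starts from this negative curvature. Two scalar gains in series have a cost of the form $x^2+y^2(1+x^2)$. On a fixed orthant the lasso adds a linear term, and
$$x^2+y^2(1+x^2)-5x-5y=(xy-1)^2+(x+y-\tfrac52)^2-\tfrac{29}4 .$$
The minimizers are $(2,\frac12)$ and $(\frac12,2)$. For matrix gains, they form a manifold parametrized by symmetric involutions. We will impose equations on this manifold.

## B Proof for the Embedding

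Let $\mathcal I_d$ be the set of symmetric $d\times d$ matrices with $U^2=I$. A *constraint* is a pair $(J,M)$, where $J$ has orthonormal columns and $M$ is symmetric with $\|M\|\le1$. Given $g$ constraints, put
$$\omega(U)^2=\sum_{k=1}^g|J_k^TUJ_k-M_k|^2 .$$

### B.1 From matrix systems to involutions

**Lemma 4.** *There is an absolute constant $g$ with the following property. For a system and ball as in Proposition 1, there are a power of two $d=O(\nu)$ and $U_0\in\mathcal I_d$ as follows. For every neighborhood $\mathcal N$ of $U_0$ in $\mathcal I_d$, there are $g$ constraints, a Lipschitz map $Z\mapsto U_Z$ from $\mathbb B$ to $\mathcal N$, and a linear map $\pi$ with $\pi U_Z=Z$, such that*
$$\omega(U_Z)\le C\rho(Z),\qquad \rho(\pi U)+|U-U_{\pi U}|\le C\omega(U).$$
*The second bound holds for all $U\in\mathcal I_d$ with $|U-U_0|<1/4$ and $\pi U\in\mathbb B$.*

*Proof.* **Step 1: a bounded number of nodes.** Give every node its own unknown, and impose five kinds of *node relations*:

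- A constant leaf equals its constant.
- An unknown leaf equals the previous leaf carrying the same unknown, if there is one.
- A sum node equals the sum of its children.
- A product node equals the product of its children.
- A root equals zero.

Place these unknowns on the block diagonal of one rectangular matrix $\mathbf Z$. Block-diagonality is the equation $D\mathbf Z=\mathbf ZD'$, where $D,D'$ are diagonal with value $i$ on the $i$th block.

For suitable selection matrices, $\Pi\mathbf Z\Pi'$ is the block-diagonal matrix of any given list of distinct nodes. Each kind of relation is therefore a single equation. For example, all products are expressed by
$$\Pi_1\mathbf Z\Pi_1'=(\Pi_2\mathbf Z\Pi_2')(\Pi_3\mathbf Z\Pi_3').$$

The new system has $O(1)$ nodes, each of dimension $O(\nu)$. Read $Z$ from the first leaves carrying each unknown, and let $\mathbf Z(Z)$ be the exact evaluation of the trees. By induction on the trees, the new residual is comparable to $\rho(Z)+|\mathbf Z-\mathbf Z(Z)|$ on bounded sets.

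**Step 2: products become affine equations.** Pass again to node relations, now for the new system. For each product $Z_3=Z_1Z_2$, introduce
$$V=\begin{pmatrix}Z_1&I&0&0\\ Z_2^T&-Z_3^T&0&0\end{pmatrix},\qquad V'=\begin{pmatrix}Z_1&I&0&0\\ 0&0&Z_2^T&-Z_3^T\end{pmatrix}.$$
Then $|VV^T-V'V'^T|=\sqrt2\,|Z_1Z_2-Z_3|$.

Fix a small $\tau>0$. To each node matrix, and to each such $V$ and $V'$, associate the involution
$$\mathcal U(V)=\begin{pmatrix}(I-\tau^2VV^T)^{1/2}&\tau V\\ \tau V^T&-(I-\tau^2V^TV)^{1/2}\end{pmatrix}.$$
Every symmetric involution within distance $1/2$ of $\mathrm{diag}(I,-I)$ has this form, because its diagonal blocks are definite.

Replace each product relation by equality of the upper-left blocks of $\mathcal U(V)$ and $\mathcal U(V')$. The square root is bi-Lipschitz on the relevant range, so the two residuals are comparable. All relations, including the definitions of $V$ and $V'$, now have the form
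$$\sum_i C_i\,\mathcal U_i\,D_i=\text{constant}.\tag{2}$$
There are $O(1)$ involutions, equations and terms.

**Step 3: affine equations become constraints.** Let $O$ be block diagonal, with at least two copies of each involution and a separate copy for each term in (2). Append an identity block to make its dimension a power of two. Put
$$U=\begin{pmatrix}0&O\\O^T&0\end{pmatrix}.$$
Exact evaluation at $Z$ defines $U_Z$, and $\pi$ reads $Z$ back from a block $\tau\mathbf Z$. Let $U_0$ be the value at $\tau=0$. For small $\tau$, all $U_Z$ lie in $\mathcal N$.

We impose this structure through equations $J^TUJ=\text{constant}$. Two of them make the diagonal blocks of $U$ zero. Given these, $J=\mathrm{diag}(C^T,D)$ prescribes any product $COD$. Such products let us zero the off-diagonal blocks of $O$, fix the padding, equate copies, and impose (2).

The choice $J=\binom{C^T}{D}$ prescribes $COD+(COD)^T$. For two copies $O_1,O_2$, choose $C,D$ so that $COD=\left(\begin{smallmatrix}0&O_1\\-O_2&0\end{smallmatrix}\right)$. This imposes $O_1=O_2^T$, and hence symmetry.

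There are $O(1)$ equations in total. They hold at $U_{Z^*}$ for a solution $Z^*\in\mathbb B$. Replace each $J$ by an orthonormal basis $J_k$ of its range, and put $M_k=J_k^TU_{Z^*}J_k$. This changes residuals only by constant factors, and $\|M_k\|\le1$.

The bound on $\omega(U_Z)$ follows from the construction. For the second bound we may assume that $\omega(U)$ is small, since the left side is bounded. Then $U$ is within $C\omega(U)$ of a matrix with the stated block structure and equal symmetric copies. These copies square to $I+O(\omega(U))$. Rounding their eigenvalues to $\pm1$ gives blocks $\mathcal U(V)$ that satisfy (2) up to $C\omega(U)$. Steps 2 and 1 now give the claim. ∎

### B.2 From constraints to a matrix function

In B.2 and B.3, constants $c,C$ depend only on $g$ until the final paragraph. The number $\varepsilon>0$ is sufficiently small in terms of $g$. "Near" means within a distance depending only on $g,\varepsilon,d$. We can therefore choose the neighborhood in Lemma 4 before the constraints.

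For $U\in\mathcal I_d$, put
$$X_U=\tfrac54I+\tfrac34U,\qquad \Sigma_U=X_U^2=\tfrac{17}8I+\tfrac{15}8U .$$
For $X$ near $X_{U_0}$, let $U(X)=\mathrm{sign}((X^TX)^{1/2}-\frac54I)$. This map is continuous, and $U(X_U)=U$.

**Lemma 5.** *Let $L=g+2$. Given $g$ constraints, there are symmetric matrices $G,T_l,W_l$ with*
$$\|G-I\|\le C\varepsilon,\qquad\|T_1-\tfrac{25}4I\|\le C\varepsilon,\qquad W_1=I,$$
$$\varepsilon I\preceq T_l\preceq C\varepsilon I,\qquad W_{l-1}+I\preceq W_l\preceq CI\qquad(2\le l\le L),$$
*and a number $\Phi^\star$, such that*
$$\Phi(X)=\mathrm{Tr}(X^TGX)-5\,\mathrm{Tr}X-\sum_{l=1}^L\mathrm{Tr}\big(T_l(XX^T+W_l)^{-1}\big)$$
*satisfies the following for $U$ near $U_0$ and $X$ near $X_{U_0}$:*
$$\Phi(X_U)-\Phi^\star\le C\omega(U)^2,\qquad \Phi(X)-\Phi^\star\ge c\varepsilon\big(\omega(U(X))^2+|X-X_{U(X)}|^2\big).$$

*Proof.* **Step 1: the base function.** Let
$$\Phi_0(X)=|X|^2-5\,\mathrm{Tr}X-\tfrac{25}4\mathrm{Tr}(XX^T+I)^{-1}.$$
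Write the polar decomposition as $X=OS$, with singular values $\sigma_i$. Then
$$\Phi_0(X)+\tfrac{29}4d=\sum_i\frac{(\sigma_i-2)^2(\sigma_i-\frac12)^2}{1+\sigma_i^2}+\tfrac52|(I-O)S^{1/2}|^2\ge c|X-X_{U(X)}|^2 .\tag{3}$$
The left side vanishes at every $X_U$.

**Step 2: one constraint.** Fix $k$, and write $(J,M)=(J_k,M_k)$ and $w=2k+1$. Define
$$\Psi_k(\Sigma)=-\mathrm{Tr}\big((I+JJ^T)(\Sigma+wI+JJ^T)^{-1}\big).$$
Write $H=(\Sigma_U+wI)^{-1}=\alpha_0I+\alpha_1U$, and put
$$\beta=\alpha_0^2-\alpha_1^2=\frac1{(w+4)(w+1/4)},\qquad\gamma=1-2\alpha_0-\beta .$$
Then $\alpha_1=-\frac{15}8\beta$, $\gamma>\frac12$ and $H^2=2\alpha_0H-\beta I$. The matrices
$$\Gamma=I+J^THJ,\qquad\bar\Gamma=(1+\alpha_0)I+\alpha_1M$$
lie between $I$ and $2I$, and $\Gamma-\bar\Gamma=\alpha_1(J^TUJ-M)$.

By the Woodbury identity, $\tilde H=(\Sigma_U+wI+JJ^T)^{-1}$ equals $H-HJ\Gamma^{-1}J^TH$, and $\tilde HJ=HJ\Gamma^{-1}$. Expanding $\nabla\Psi_k=\tilde H(I+JJ^T)\tilde H$ gives $\nabla\Psi_k(\Sigma_U)=\mathcal G(U,\Gamma)$, where
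$$\mathcal G(U,\Gamma)=H^2+\beta\big(J\Gamma^{-1}J^TH+HJ\Gamma^{-1}J^T\big)+HJ\big(\gamma\Gamma^{-2}-2\alpha_0\Gamma^{-1}\big)J^TH .$$

We now cancel this gradient wherever the constraint holds. Since $H$ is affine in $U$,
$$\mathcal G(U,\bar\Gamma)=N_0+UN_1+N_1U+UN_2U$$
for fixed symmetric $N_i$ with $\|N_i\|\le C$.

For symmetric $E$, consider the three functions
$$\mathrm{Tr}(E\Sigma),\qquad-\mathrm{Tr}(E(\Sigma+I)^{-1}),\qquad-\mathrm{Tr}(E(\Sigma+2I)^{-1}).$$
Their gradients at $\Sigma_U$ are positive multiples of $E+t(UE+EU)+t^2UEU$, with $t=0,-\frac35,-\frac5{11}$ respectively. Inverting this Vandermonde system gives
$$\Lambda_k(\Sigma)=\mathrm{Tr}\big(E_0\Sigma-E_1(\Sigma+I)^{-1}-E_2(\Sigma+2I)^{-1}\big),\qquad\|E_i\|\le C,$$
with symmetric $E_i$ and $\nabla\Lambda_k(\Sigma_U)=\mathcal G(U,\bar\Gamma)$ for all $U\in\mathcal I_d$. Therefore
$$|\nabla(\Psi_k-\Lambda_k)(\Sigma_U)|\le C|J^TUJ-M|.\tag{4}$$

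Next we compute the value. A tangent vector $\dot U$ to $\mathcal I_d$ anticommutes with $U$. Hence $\mathrm{Tr}\,\dot U=0$, $H\dot U+\dot UH=2\alpha_0\dot U$ and $H\dot UH=\beta\dot U$. For $\Gamma'\in\{\Gamma,\bar\Gamma\}$, it follows that
$$\langle\mathcal G(U,\Gamma'),\tfrac{15}8\dot U\rangle=\tfrac{15}8\beta\gamma\,\mathrm{Tr}(\Gamma'^{-2}J^T\dot UJ)=-\gamma\,\mathrm{Tr}(\Gamma'^{-2}\dot\Gamma).$$
Integrate over the component of $\mathcal I_d$ containing $U_0$. Up to an additive constant,
$$(\Psi_k-\Lambda_k)(\Sigma_U)=\gamma\,\mathrm{Tr}(\Gamma^{-1}+\bar\Gamma^{-2}\Gamma-2\bar\Gamma^{-1})=\gamma\,|\Gamma^{-1/2}(\Gamma-\bar\Gamma)\bar\Gamma^{-1}|^2 .\tag{5}$$
This lies between $c|J^TUJ-M|^2$ and $C|J^TUJ-M|^2$.

**Step 3: assembly.** Choose $b_0,b_1$ so that $b_0x-b_1/(x+1)-1/(x+2)$ has zero derivative at $x=\frac14$ and $x=4$. The function
$$\Lambda_0(\Sigma)=\mathrm{Tr}\big(b_0\Sigma-b_1(\Sigma+I)^{-1}-(\Sigma+2I)^{-1}\big)$$
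then has zero gradient at every $\Sigma_U$. Put
$$\Psi=C_1\Lambda_0+\sum_{k=1}^g(\Psi_k-\Lambda_k),\qquad\Phi(X)=\Phi_0(X)+\varepsilon\Psi(XX^T).$$
This has the required form, with $W_2=2I$ and $W_{k+2}=(2k+1)I+J_kJ_k^T$. A sufficiently large $C_1$, depending only on $g$, ensures $T_2\succeq\varepsilon I$.

The upper bound follows from (5). For the lower bound, the second derivative of $\Psi(XX^T)$ in direction $\dot X$ is at most $C|\dot X|^2$ in absolute value when $\|X\|\le3$. Indeed, each term is the trace of a product of two factors $\dot X$ or $\dot X^T$ and matrices of bounded operator norm. With $U=U(X)$ and $D=|X-X_U|$, equations (3)–(5) give
$$\Phi(X)-\Phi^\star\ge cD^2+\varepsilon\big(c\,\omega(U)^2-C\omega(U)D-CD^2\big).$$
For small $\varepsilon$, this proves the claim. ∎

### B.3 Proof of Proposition 1

**The plant.** Let $\mu=\frac12$ for the proximity regularizer and $\mu=0$ otherwise. Define
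$$S_0=(\tfrac52-\varepsilon)I,\qquad Y_0(U)=X_U,$$
$$S_l=T_l^{1/2},\qquad Y_l(U)=S_l(\Sigma_U+W_l)^{-1}\qquad(1\le l\le L).$$
For $0\le l\le L$, put $A_l=Y_l(U_0)+\varepsilon S_l^{-1}$. Then $\|A_l\|\le C$, and $A_0$ is symmetric with $A_0\succeq\frac12I$. For $l\ge2$ we also have $\|Y_l(U)\|\le C\sqrt\varepsilon$.

The state blocks are $x_0,\dots,x_{2L-1},z_1,\dots,z_L$, and the input blocks are $v,u_0,\dots,u_L$. All lie in $\mathbf R^d$, and subscripts now index blocks. Abbreviate $y_0=x_0$, $y_l=x_{2l-1}$ for $l\ge1$, and $e_l=A_ly_l-u_l$. The dynamics are
$$x_0^+=\varepsilon v,\qquad x_1^+=e_0,\qquad x_{j+1}^+=x_j\ \ (1\le j\le 2L-2),\qquad z_l^+=\varepsilon(e_l+\varepsilon A_ly_l).$$
The stage cost is
$$|v|^2+\varepsilon u_0^TA_0^{-1}u_0+x_1^TQ_1x_1+\varepsilon\sum_{j\ne1}|x_j|^2+\sum_{l\ge1}\frac{\varepsilon|u_l|^2+\varepsilon^{-2}|z_l|^2}{1+\varepsilon},$$
where
$$Q_1=G-\mu I-\varepsilon\Big(A_0^{-1}+(2L-2)I+\sum_{l\ge1}A_l^TA_l\Big)\succeq\tfrac14I .$$

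The covariance $\Sigma_0$ is block diagonal. Its blocks are $I$ for $x_0$ and each $z_l$, and $(1-\mu)I$ for $x_1$. For $l\ge2$, both $x_{2l-2}$ and $x_{2l-1}$ have block $(W_l-W_{l-1})/2$. Thus $\Sigma_0\succeq\frac12I$.

Assign *level* $j$ to $x_j$, level $2l$ to $z_l$, and level $-1$ to $v$. Give $u_l$ and $e_l$ the level of $y_l$. The dynamics raise levels by one, so $A$ is nilpotent. The inputs set $x_0^+,x_1^+,z_1^+,\dots,z_L^+$ freely, and the other states are delays of $x_1$. Hence the plant is controllable. Also $m=(L+2)d\le n=3Ld=O(\nu)$.

**Gains between different levels increase the cost.** We have
$$\varepsilon|u_l|^2+\varepsilon^{-2}|z_l^+|^2=(1+\varepsilon)\big(|e_l|^2+\varepsilon|A_ly_l|^2\big).$$
Shift the costs of $x_1$ and $z_l$ back by one time step. Up to a constant, $f$ is then the expected sum over time of
$$|v|^2+e_0^TQ_1e_0+\sum_{l\ge1}|e_l|^2+\varepsilon\Big(u_0^TA_0^{-1}u_0+\sum_{j\ne1}|x_j|^2+\sum_{l\ge1}|A_ly_l|^2\Big).\tag{6}$$

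Write the block of $K$ from $y_l$ to $u_l$ as $K_l=A_l-Y_l$, and let $E$ collect all other blocks. Every block of $E$ joins a state to an input of a different level. We claim that, for $(Y,E)$ near $(Y(U_0),0)$,
$$f(Y,E)\ge f(Y,0)+\tfrac1{16}|E|^2 .\tag{7}$$

Since $\Sigma_0$ is block diagonal, the expected sum of (6) is a sum of terms $|\mathcal R(Y,E)|^2$. Each $\mathcal R$ is the weighted response of one output in (6), at one time $t$, to one initial state block.

Call a response *matched* if the output level equals the initial level plus $t$. There are at most $C$ matched responses, and all others vanish when $E=0$.

By counting levels, no monomial of a matched response contains exactly one factor from $E$. Thus $\mathcal D=\mathcal R(Y,E)-\mathcal R(Y,0)$ satisfies $\|\mathcal D\|_*\le C|E|^2$. Moreover,
$$|\mathcal R(Y,E)|^2\ge|\mathcal R(Y,0)|^2-2\|\mathcal R(Y,0)\|\,\|\mathcal D\|_* .$$
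The loss is at most $C\sqrt\varepsilon|E|^2$ in every matched case:

- For $t=0$, we have $\mathcal D=0$.
- For $e_l$ with $l\ge2$, and for the outputs weighted by $\varepsilon$, we have $\|\mathcal R(Y,0)\|\le C\sqrt\varepsilon$.
- The only remaining response is that of $e_1$ at time one to $x_0$. Here $\mathcal D$ comes from paths through $x_0^+$ or some $z_l^+$. Each carries a factor $\varepsilon$, so $\|\mathcal D\|_*\le C\varepsilon|E|^2$.

The unmatched responses of $v,e_0,\dots,e_L$ at time zero contribute at least $|E|^2/8$. This proves (7) for small $\varepsilon$. We now fix $\varepsilon$, which is an absolute constant.

**The cost when $E=0$.** Put $X=Y_0$. Summed over time, the covariance of $x_0$ is $I$, and that of each $x_j$ with $j\ge1$ is $XX^T$ plus a constant. In particular, that of $y_l$ is $XX^T+W_l-\mu I$ for $l\ge1$. By the choice of $Q_1$,
$$f(Y,0)=\text{const}+\mathrm{Tr}(X^TGX)-2\varepsilon\,\mathrm{Tr}X+\sum_{l\ge1}\mathrm{Tr}\big(Y_l(XX^T+W_l)Y_l^T\big)-\mu\sum_{l\ge0}|Y_l|^2 .\tag{8}$$

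**The regularizers.** In each case we arrange that
$$\lambda r=\text{const}+\mu\Big(|E|^2+\sum_{l\ge0}|Y_l|^2\Big)-2\sum_{l\ge0}\langle S_l,Y_l\rangle+\psi ,\tag{9}$$
where $\psi\ge0$ is convex and vanishes at $(Y(U),0)$ for $U$ near $U_0$.

*Proximity.* Take $\lambda=\frac12$. Give $K^{\rm ref}$ the blocks $A_l-2S_l$ from $y_l$ to $u_l$, and zeros elsewhere. Then (9) holds with $\psi=0$.

*Nuclear norm.* Use $S_l^{-1}y_l$ in place of $y_l$ as state coordinates. The distinguished blocks of the policy become $K_lS_l$. Take $\lambda=2$ and
$$\psi=\lambda r-2\sum_{l\ge0}\mathrm{Tr}(K_lS_l).$$
This is convex. It is nonnegative because those blocks occupy disjoint rows and columns. At $(Y(U),0)$ they are the only nonzero blocks, and
$$K_lS_l=\varepsilon I+\big(Y_l(U_0)-Y_l(U)\big)S_l$$
is symmetric positive definite. Hence $\psi=0$ there.

*Lasso.* Make the same change of states. Also use $\mathsf Hu_l$ in place of $u_l$, where $\mathsf H$ is an orthogonal Hadamard matrix with entries $\pm d^{-1/2}$. Take $\lambda=2/\sqrt d$ and define $\psi$ by the same formula. It is nonnegative because $\mathrm{Tr}(K_lS_l)=\langle\mathsf H,\mathsf HK_lS_l\rangle$. For $U$ near $U_0$, the block $\mathsf HK_lS_l$ has the sign pattern of $\mathsf H$, so $\psi$ vanishes.

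The coordinate changes and their inverses have norms bounded in terms of $g$ and $\varepsilon$. So do all the matrices in the definition of a well-conditioned instance. This fixes $\kappa_0$.

**Conclusion.** Add (7)–(9) and complete the square in each $Y_l$ with $l\ge1$. For a suitable $F^\star$, the smooth function $\varphi=F-F^\star-\psi$ satisfies
$$\varphi\ge\Phi(X)-\Phi^\star+\sum_{l\ge1}\Big|\big(Y_l-S_l(XX^T+W_l)^{-1}\big)(XX^T+W_l)^{1/2}\Big|^2+\tfrac1{16}|E|^2,$$
with equality when $E=0$.

Let $\iota Z$ be the policy $(Y(U_Z),0)$. It is stable because its closed loop is nilpotent. The map $\iota$ is Lipschitz, and $Z$ is an affine function of $\iota Z$, so $\iota$ is bi-Lipschitz. Let $\mathcal O$ consist of the stable policies near $(Y(U_0),0)$ with $\pi U(X)\in\mathbb B$. For small $\mathcal N$, this open set contains $\iota\mathbb B$. The upper bounds in Lemmas 4 and 5 give (E1). With $U=U(X)$, the last display and Lemma 5 give
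$$\varphi\ge c\big(\omega(U)^2+|Y-Y(U)|^2+|E|^2\big).$$
Lemma 4 then gives (E2) with $Z=\pi U$. ∎

## C Proof for Convergence Analysis

The proximal subproblem is strongly convex. Comparing its values and using the linesearch test gives
$$F(K)-F(K^+)\ge\frac{|K^+-K|^2}{2\eta},\qquad F(K^+)\le F(K')+C|K'-K|^2\tag{10}$$
for $K'$ near $K$. Its optimality condition gives
$$\mathrm{dist}(0,\partial F(K^+))\le C|K^+-K|.\tag{11}$$
The constants are uniform on a sublevel set.

### C.1 Proof of Lemma 1

For symmetric variables $\Sigma,P$, and $M=A+BK$, let
$$\mathcal L_0=\mathrm{Tr}\big((Q+K^TRK)\Sigma\big)+\mathrm{Tr}\big(P(M\Sigma M^T+\Sigma_0-\Sigma)\big).$$
At $(K,\Sigma(K),P(K))$, its value is $f(K)$, its $K$-gradient is $\nabla f(K)$, and its other partial gradients vanish.

For the nuclear norm, introduce $S\in\mathbf R^{m\times n}$, $V\in\mathbf R^{n\times n}$ and symmetric $\Lambda\in\mathbf R^{n\times n}$. Put
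$$\mathcal L_1=\langle S,K\rangle+\tfrac12\mathrm{Tr}\big(\Lambda(I-S^TS-V^TV)\big).$$
Given $S\in\partial r(K)$, choose $\Lambda=(K^TK)^{1/2}$ and $V=(I-S^TS)^{1/2}$. Then $S\Lambda=K$ and $V\Lambda=0$. Thus $\mathcal L_1=r(K)$, its $K$-gradient is $S$, and its other partial gradients vanish. For the lasso, sum the $1\times1$ version over all entries. For proximity, take $\mathcal L_1=r$.

The polynomial $\mathcal L=\mathcal L_0+\lambda\mathcal L_1$ has degree at most four in $k=O(n(n+m))$ variables. Each stable $K$ and each $S\in\partial r(K)$ lift to a point where
$$\mathcal L=F(K),\qquad|\nabla\mathcal L|=|\nabla f(K)+\lambda S| .$$

Set $\bar p=4\cdot9^{k-1}+1$. If the lemma failed, there would be $K_j\to\bar K$ violating it with $c=1/j$. Lift these points using the subgradients that attain the distance. The lifts are bounded, so a subsequence converges to a critical point of $\mathcal L$ with value $F(\bar K)$. This contradicts the theorem of D'Acunto and Kurdyka. ∎

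### C.2 Proof of Theorem 1

Let $\delta_N=F(K^N)-\lim_iF(K^i)$. If some $\delta_N$ is zero, the run is constant from then on by (10), and stationary by (11). Assume otherwise.

The cluster set is compact, and $F$ is constant on it. Lemma 1, (10) and (11) therefore give
$$\delta_N-\delta_{N+1}\ge c\,\delta_{N+1}^{1+\alpha},\qquad\alpha=1-2/\bar p,$$
for large $N$. Treating the cases $\delta_N\le2\delta_{N+1}$ and $\delta_N>2\delta_{N+1}$ separately gives $\delta_{N+1}^{-\alpha}-\delta_N^{-\alpha}\ge c$. Hence $\delta_N\le CN^{-1/\alpha}$. By (10) and Cauchy–Schwarz,
$$\sum_{N\le i<2N}|K^{i+1}-K^i|\le C\sqrt{N\delta_N}\le CN^{-1/(\bar p-2)} .$$
Summing over dyadic blocks proves convergence and the rate. The limit is stationary by (11). ∎

### C.3 Proof of Lemma 2(a)

We build a chain of $h^2$ squarings. Strassen's weights suppress the unwanted terms of a matrix product by powers of a parameter $t$. We tie this parameter to the end $s$ of the chain by setting $t=s^3$, so the errors are smaller than every link.

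**The scalar equations.** Let $0\le i,j<h$ and $0\le k<2h$. The variables are $w=(\xi_{ik},\chi_{kj},\zeta_{ij},y)$. Let $\zeta_{ij}^+$ be the entry after $\zeta_{ij}$ in row-major order, or $s$ if $\zeta_{ij}$ is last. Consider
$$\sum_kt^{(k-i-j)^2}\xi_{ik}=\zeta_{ij}=\sum_kt^{(k-i-j)^2}\chi_{kj},\tag{12}$$
$$t^{2k+1}\xi_{ik}=t^{2i}\xi_{i,k+h},\qquad t^{2k+1}\chi_{kj}=t^{2j}\chi_{k+h,j}\qquad(k<h),\tag{13}$$
$$\sum_kt^{(k-i-j)^2}\xi_{ik}\chi_{kj}=\zeta_{ij}^+,\qquad y=\zeta_{00}.\tag{14}$$
Divide each equation in (13) by its lower power of $t$. The result is a square polynomial system
$$\mathcal E(w,s)=\mathcal E_0(w,s)+s^3\mathcal E_1(w,s)=0 .$$
Here $\mathcal E_0=0$ says that
$$\xi_{i,i+j}=\chi_{i+j,j}=\zeta_{ij},\qquad\xi_{i,i+j}\chi_{i+j,j}=\zeta_{ij}^+,\qquad y=\zeta_{00},$$
and that all other entries of $\xi,\chi$ vanish.

Let $p=2^{h^2}$. The system $\mathcal E_0=0$ has a solution $w^0(s)$ whose successive $\zeta$-entries are
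$$s^{1/p},\ s^{2/p},\ s^{4/p},\ \dots,\ s^{1/2}.$$
Eliminating the linear equations leaves a bidiagonal Jacobian. The determinant has absolute value $\prod_{ij}2\zeta_{ij}\ge s$, so the inverse Jacobian has norm at most $C/s$.

Consider the map
$$w\mapsto w-\big(\partial_w\mathcal E_0(w^0(s),s)\big)^{-1}\mathcal E(w,s).$$
For small $c$ and $s$, it is a $\frac12$-contraction on the ball of radius $cs$ about $w^0(s)$. It moves the center by $O(s^2)$. Hence $\mathcal E$ has a unique zero $w(s)$ in this ball, and on the ball
$$w(s)=w^0(s)+O(s^2),\qquad|\mathcal E(w,s)|\ge cs\,|w-w(s)|,\qquad|w'(s)|\le C/s .\tag{15}$$
The last bound follows from the implicit function theorem.

**A matrix system of size $O(h)$.** Put $b=4h^2$. The main unknowns are $s,y$ and matrices $X,Y,P$. For $s>0$ they are related to $w$ by
$$X_{ik}=t^{b+k^2-2ik}\xi_{ik},\qquad Y_{kj}=t^{b-2kj}\chi_{kj},\qquad P_{ij}=t^{2b-(i+j)^2}\zeta_{ij}.$$
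All these exponents are positive. Let $\bar X,\bar Y$ be the matrices obtained by setting every $\xi_{ik}$ and $\chi_{kj}$ to one.

Up to multiplying each scalar equation by a power of $t$, equation (12) is $X\bar Y=P=\bar XY$. Equation (13) is
$$t^{2(h+1)i}X_{i,k+h}=t^{h^2+1+2(h+1)k}X_{ik},\qquad t^{2(h+1)j}Y_{k+h,j}=t^{2k+1}Y_{kj}.$$
Equation (14) is $t^{2b}y=P_{00}$ together with
$$t^b(XY)_{ij}=\begin{cases}t^{b+2i+2j+1}P_{i,j+1},&j<h-1,\\ t^{b-(h-2)(2i+h)}P_{i+1,0},&i<j=h-1,\\ t^{3b-(2h-2)^2}s,&i=j=h-1.\end{cases}$$
These are $O(1)$ matrix equations with $O(1)$ terms. Their coefficients are constants, powers of $s$, the matrices $\bar X,\bar Y$, and diagonal matrices whose entries are nonnegative powers of $t$ in geometric progression.

We generate the coefficients as auxiliary unknowns. Each required power of $s$ takes $O(\log h)$ scalar equations, by repeated squaring. Let $\mathsf N$ be the lower shift, $\mathsf e$ the first coordinate vector, and $\mathbf 1$ the all-ones vector. For a scalar $z$ and $D=\mathrm{diag}(d_i)$, the equations
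$$V=\mathsf e\,z\,\mathsf e^T+\mathsf NDV\mathsf N^T,\qquad V'=\mathbf 1\mathsf e^T+DV'\mathsf N^T$$
have the unique solutions $V=\mathrm{diag}(z,zd_0,zd_0d_1,\dots)$ and $V'_{ik}=d_i^k$.

The first recurrence produces scalar matrices, then geometric diagonals, and then $\mathrm{diag}(t^{k^2})$. Reversing the order handles decreasing exponents. The second, with $d_i=t^{2(h-i)}$, gives
$$\bar X=V'\,\mathrm{diag}(t^{b-2hk})\,\mathrm{diag}(t^{k^2}).$$
Its transposed version gives $\bar Y=\mathrm{diag}(t^{b-2hk})V'^T$. The total size is $O(h)$.

Given the exact earlier unknowns, each auxiliary equation is a unipotent linear system. On bounded sets, the auxiliary unknowns therefore differ from their exact polynomial values at $s$ by at most $C\rho$. Substituting those values changes the main residual by at most $C\rho$.

**The valley.** Let $Z(s)$ correspond to $w(s)$, with exact auxiliary values. All rescalings above are by powers of $s$ with exponent $O(h^2)$. Thus (15) gives (V2) and the derivative bound in (V3) for some $a=O(h^2)$, with constants absorbed by taking $s$ small.

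Append the equation $s^{10a}=0$, again using repeated squaring. This preserves those bounds and gives (V1). As $s\to0$, the matrices $X,Y,P$ tend to zero, the auxiliary unknowns converge, and $y=s^{1/p}+O(s^2)$. So $Z(s)$ extends continuously to zero and satisfies (V3). ∎

### C.4 Proof of Lemma 2(b)

Let $\mathcal S\subset\mathbf Z/q\mathbf Z$ be a Behrend set. Let $P$ be an unknown matrix with rows indexed by $\mathbf Z/q\mathbf Z$ and columns by $\mathcal S$. Extend it by zero columns, and put
$$X_{ik}=P_{i,k-i},\qquad Y_{kl}=P_{2k-l,\,l-k}.$$
For $j\in\mathcal S$, a nonzero term of $(XY)_{i,i+2j}$ requires both $k-i\in\mathcal S$ and $2j-(k-i)\in\mathcal S$. This forces $k=i+j$, so
$$(XY)_{i,i+2j}=P_{ij}^2 .$$

Call the operation that cyclically shifts each row $i$ by $i$ places a *row shear*. It is a composition of $O(\log q)$ maps
$$V\mapsto(I-\Pi_l)V+\Pi_lV\mathsf C^{2^l}.$$
Here $\mathsf C$ is the cyclic shift, and $\Pi_l$ projects onto the rows whose $l$th binary digit is one. Inverse shears and column shears are analogous.

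The matrix $X$ is a row shear of $P$, and $Y$ is a row shear of a column shear of $P$. An inverse row shear of $XY$, followed by a selection of columns, gives the entrywise square of $P$. With one auxiliary unknown per operation, the equations $P_{ij}^2=P_{ij}^+$ therefore form a system of size $O(q\log q)$. As before, $P_{ij}^+$ is the next entry, or $s$ at the end.

Append $s^{20}=0$. The system then has a unique solution, with $s=0$ and $P=0$. The argument for (15) applies with no perturbation term. It gives a valley with $a=2$ and order $2^{q\cdot\#\mathcal S}$. ∎

### C.5 Proof of Proposition 2

Write $K(s)=\iota Z(s)$ and $\delta=F-F^\star$. By (E1), (E2) and (V1), $K^\star$ is a local minimizer, $\delta(K^\star)=0$, and $\delta(K(s))\le Cs^{20a}$. Throughout, $s>0$ is sufficiently small.

**Locating a policy along the valley.** Suppose that $|K-K(s)|\le2s^{7a}$ and $\delta(K)\le s^{18a}$. We claim that some $s'=s+O(s^{7a})$ satisfies
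$$|K-K(s')|\le s'^{-2a}\sqrt{\delta(K)},\qquad s'^{20a}\le C\delta(K).\tag{16}$$

By (E2), choose $Z$ with $\rho(Z)+|K-\iota Z|\le C\sqrt{\delta(K)}$. Let $s'$ be its $s$-coordinate. Since $\iota$ is bi-Lipschitz, $|Z-Z(s)|\le Cs^{7a}$, and so $s'=s+O(s^{7a})$. By (V3), $|Z-Z(s')|\le Cs^{6a}\le s'^a$. Now (V2) gives $|Z-Z(s')|\le s'^{-a}\rho(Z)$, which proves the first bound. The second follows from (V1).

**An invariant region.** Call $(K,s)$ *trapped* if
$$\delta(K)\le s^{18a},\qquad|K-K(s)|\le s^{-2a}\sqrt{\delta(K)} .$$
In particular, $|K-K(s)|\le s^{7a}$.

Let $K^+$ be the next iterate. The update fixes $K^\star$ and is locally Lipschitz, uniformly over $\eta\le\eta_+$. Thus $K^+\in\mathcal O$, so $\delta(K^+)\ge0$, and (10) gives $|K^+-K|\le Cs^{9a}$. Applying (16) to $K^+$ gives a parameter $s^+=s+O(s^{7a})$. To show that $(K^+,s^+)$ is trapped, it remains to bound $\delta(K^+)$.

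We have $\varphi\ge0$ near $K^\star$ and $\varphi(K)\le s^{18a}$. A second difference with step $s^{6a}$ therefore gives $\nabla^2\varphi(K)\succeq-Cs^{6a}I$. By smoothness, the same bound holds on the segment from $K$ to $K(s)$.

Put $\theta=s^{5a}$ and $K'=(1-\theta)K+\theta K(s)$. Using (10) and convexity of $\psi$,
$$\begin{aligned}\delta(K^+)&\le(1-\theta)\delta(K)+\theta\,\delta(K(s))+C(\theta s^{6a}+\theta^2)|K-K(s)|^2\\&\le(1-\theta+C\theta s^a)\,\delta(K)+C\theta s^{20a}\\&\le(1-\theta/2)\,s^{18a}.\end{aligned}$$
On the other hand, $(s^+)^{18a}\ge(1-Cs^{7a-1})s^{18a}$, and $s^{7a-1}=o(\theta)$. Hence $(K^+,s^+)$ is trapped.

**The rate.** Take any $K^0$ with $|K^0-K(s)|<s^{7a}$ and $\delta(K^0)<s^{19a}$ for some sufficiently small $s$. These policies form an open set that contains $K(s)$ for all small $s>0$. By (16), some pair $(K^0,s_0)$ is trapped.

Inductively we obtain trapped pairs $(K^N,s_N)$. The parameters stay small enough for the induction to continue, because
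$$s_N^{20a}\le C\delta(K^N)\le C\delta(K^0).$$

By Theorem 1, the run converges to a stationary point near $K^\star$. By Lemma 1, its value is $F^\star$. Hence $s_N\to0$ and $K^N\to K^\star$. Finally, $s_{N+1}\ge s_N-s_N^2$ implies $1/s_N\le1/s_0+2N$. By (V3),
$$|K^N-K^\star|\ge cs_N^{1/p}-s_N^{7a}\ge c'N^{-1/p}.\qquad∎$$

### C.6 Proof of Theorem 2 and Corollary 1

Apply Propositions 1 and 2 to Lemma 2(a), with $h$ a sufficiently small constant multiple of $n$. For the second family use Lemma 2(b), with $q$ a sufficiently small constant multiple of $n/\log n$. Its solution is unique, so $K^\star$ is a strict local minimizer by (E2). The corollary follows from Theorems 1 and 2. ∎

## D Proof for the Number of Stationary Points

### D.1 Proof of Lemma 3

Index rows and columns by $-h,\dots,h$. Put $w(i,k)=2ik+(i^2+k^2)/2$, so that
$$w(i,k)+w(k,j)+w(i,j)=(i+j+k)^2 .$$
For $t>0$, let $(D_3)_{ij}=t^{-w(i,j)}$. First consider the system
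$$X_{ij}=0\quad(|i+j|>h),\qquad(X^2)_{ij}=(D_3)_{ij}\quad(|i+j|\le h).\tag{17}$$
Substitute $X_{ik}=t^{w(i,k)}\xi_{ik}$. The second group of equations becomes
$$\sum_kt^{(i+j+k)^2}\xi_{ik}\xi_{kj}=1 .$$

At $t=0$, this says $\xi_{ik}\xi_{kj}=1$ whenever $i+j+k=0$. There are $3h^2+3h+1$ such triples. Cyclic rotation splits them into $(0,0,0)$ and $h^2+h$ orbits of length three.

Each long orbit gives an independent system $\xi_1\xi_2=\xi_2\xi_3=\xi_3\xi_1=1$, with the two nondegenerate solutions $\pm(1,1,1)$. The fixed triple gives $\xi_{00}^2=1$. By the implicit function theorem, (17) has at least $2^{h^2+h+1}$ nondegenerate real solutions for some small $t>0$. Fix this $t$.

Now take
$$D_1=\mathrm{diag}(\tau^{2i-h-1/2}),\qquad D_2=\mathrm{diag}(\tau^{-2i-h-1/2}).$$
The equation in the lemma reads $(X^2)_{ij}+a_{ij}X_{ij}=(D_3)_{ij}$, where
$$a_{ij}=\tau^{2(i+j-h)-1}+\tau^{2(-i-j-h)-1}.$$
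As $\tau\to\infty$, $a_{ij}$ tends to zero if $|i+j|\le h$, and to infinity otherwise. Divide the equations of the second kind by $a_{ij}$. The coefficients then converge to those of (17), so its nondegenerate solutions persist for large $\tau$. ∎

### D.2 Proof of Theorem 3

For the lower bound, apply Proposition 1 to Lemma 3, with a ball containing the solutions just found. The system has size $O(h)$, and each of these solutions gives a distinct strict local minimizer.

For the upper bound, use the polynomial $\mathcal L$ from C.1. Consider the real algebraic set
$$\nabla\mathcal L=0,\qquad\Sigma=\Xi_1\Xi_1^T,\qquad\Lambda=\Xi_2\Xi_2^T .$$
The last equation is imposed entrywise for the lasso and omitted for proximity. By C.1, every stationary point lifts to this set.

Conversely, take a point of the set. The relations $\Sigma\succeq0$ and $\Sigma=M\Sigma M^T+\Sigma_0$ force $K$ to be stable. Thus $\Sigma=\Sigma(K)$ and $P=P(K)$. For the nuclear norm, the equations also give
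$$S^TS+V^TV=I,\qquad V\Lambda=0,\qquad K=S\Lambda,\qquad\Lambda\succeq0 .$$
Hence $\|S\|\le1$, $K^TK=\Lambda^2$, and $\langle S,K\rangle=\mathrm{Tr}\Lambda=\|K\|_*$. So $S\in\partial r(K)$. The same argument applies entrywise to the lasso. In all three cases, $\nabla_K\mathcal L=0$ says that $K$ is stationary.

The stationary set is therefore a projection of a set defined by equations of degree at most four in $O(n(n+m))$ variables. Projection does not increase the number of connected components, so Milnor's bound completes the proof. ∎
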